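# On Unimodality, Parasitic Minima and Arc-Length Stability of Hypersurfaces

Claude

*Autonomous unpublished manuscript*

We compare two conditions under which the projection on a smooth, properly embedded hypersurface $D\subset\mathbb R^{k+1}$ without boundary can be computed by local algorithms. We prove that:

i) If, for each $z\in D$, the squared distance to $z$ has no stationary point on $D$ besides $z$, then $D$ has Euclidean area growth, and its arc-length distance is at most $C_k$ times the Euclidean distance. The constant depends only on $k\ge2$.

ii) If only parasitic local minima are excluded, no such bound holds for $k\geq3$. Every periodic Riemannian metric on $\mathbb R^k$ is realized, up to an arbitrarily small relative error, by a hypersurface with arbitrarily short periods which has no parasitic minimum for nearby data.

The first result extends to hypersurfaces the theorem of Larman and McMullen on curves with increasing chords. The second is a theorem of Nash–Kuiper type.

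*Keywords:* Unimodality, strict quasi-convexity, nonlinear least squares, increasing chords, chord-arc surfaces, convex integration

## 1. Introduction

In this paper a *hypersurface* is a nonempty $C^\infty$ submanifold $D$ of dimension $k$ of $\mathbb R^{k+1}$, without boundary, and closed as a subset. We denote by $d_D$ its arc-length distance, and by $J_z$ the restriction to $D$ of $\frac12|\cdot-z|^2$. Three properties are under study:

$$\forall z\in D,\quad J_z\text{ has no stationary point other than }z, \tag{1}$$

$$\begin{gathered}\exists\delta>0\text{ such that, when }d(z,D)<\delta,\ J_z\text{ has exactly one local minimum,}\\ \text{and its Hessian has a negative eigenvalue at all other stationary points,}\end{gathered}\tag{2}$$

$$d_D(x,y)\le C|x-y|\quad\forall x,y\in D. \tag{3}$$

They come from nonlinear least squares, where $D$ is the range of a forward map $\varphi$. Properties (1) and (2) both say that a descent method has no wrong valley to fall into. Property (3) concerns stability. If $\varphi:\mathbb R^k\to D$ is a diffeomorphism with $|\varphi'(x)v|\ge\alpha|v|$, then (3) turns this linearized estimate into the global one

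$$\alpha|x-x'|\le C|\varphi(x)-\varphi(x')|. \tag{4}$$

G. Chavent [4](1991), [5](2010) obtained unimodality and arc-length stability together with his *strictly quasi-convex* (s.q.c.) sets. He showed in [6](2015) that closed s.q.c. sets are proximally smooth. An s.q.c. set comes with a family of paths which connect any two points, and along each of which the distance functions are unimodal. In particular these paths have *increasing chords*: the distance to any point of the path grows as one moves away from it.

K. G. Binmore [2](1971) asked whether the length of such a plane curve is bounded by a constant times its chord. This was proved by D. G. Larman and P. McMullen [12](1972), and G. Rote [16](1994) found the best constant. In higher dimension, a bound follows from P. Manselli and C. Pucci [14](1991); see A. Dumitrescu and Z. Lángi [8](2025) for an explicit one. So s.q.c. sets satisfy (3) with a constant which depends only on the ambient dimension. But these are all theorems on curves, and they need one path which is monotone for all its points at once. Property (1) gives only a different descent path for each target. We know of no earlier bound on length or area under (1) alone when $k\ge2$.

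In nonconvex optimization it is usual to tolerate saddle points, as in (2), because suitable local algorithms escape from them; see J. Sun, Q. Qu and J. Wright [18](2015) and C. Jin et al. [10](2017). Recent structure theorems, such as that of N. Boumal, C. Criscitiello and Q. Rebjock [3](2026) for Polyak–Łojasiewicz functions, describe a single objective function up to a diffeomorphism. Our question is a metric one, and concerns all the $J_z$ together: *if a problem can be solved by local minimization for all attainable data, does this force it to be stable?* The answer depends on whether saddle points are allowed.

Sections 2 and 3 contain the definitions and basic properties attached to (1) and (2). Section 4 proves these properties and the main result:

**Theorem 1.1.** *For each $k\ge2$ there is a constant $C_k$ such that, for every hypersurface $D\subset\mathbb R^{k+1}$:*

1. *(1) $\Longrightarrow$ $\operatorname{area}(D\cap B(x,r))\le C_kr^k$ for all $x$ and $r$,*
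2. *(1) $\Longrightarrow$ (3) with $C=C_k$.*

*On the other hand, let $k\ge3$, let $g$ be a smooth $\mathbb Z^k$-periodic Riemannian metric on $\mathbb R^k$, and let $0<\epsilon<1$. Then:*

3. *for every small enough $\eta>0$ there is a smooth embedding $\varphi:\mathbb R^k\to\mathbb R^{k+1}$ such that $\varphi(x)-(\eta x,0)$ is $\mathbb Z^k$-periodic, $D=\varphi(\mathbb R^k)$ satisfies (2), and*
$$(1-\epsilon)\,g_x(v,v)\le|\varphi'(x)v|^2\le(1+\epsilon)\,g_x(v,v)\quad\forall x,v.$$

By part 2, a proper smooth embedding $\varphi:\mathbb R^k\to\mathbb R^{k+1}$ with $|\varphi'(x)v|\ge\alpha|v|$, and with no parasitic stationary point for exact data, satisfies (4) with $C=C_k$. No bound on size or curvature enters.

In part 3, the points $\varphi(0)$ and $\varphi(e_1)$ are at distance $\eta$, while their arc-length distance is bounded below independently of $\eta$. So (2) gives no bound on the constant in (3) or (4), even when $\varphi'$ is almost an isometry at every point.

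The theorem does not cover higher codimension or sets with boundary, and part 3 leaves the case $k=2$ open. Our proofs give no explicit value for $C_k$ or $\delta$.

Part 1 is proved by a stopping-time argument of the kind familiar from G. David and S. Semmes [7], combined with the Loomis–Whitney inequality [13]. Part 2 then follows from a theorem of S. Semmes [17]. Part 3 uses the corrugations of J. Nash [15] and N. H. Kuiper [11], and the loops of M. Gromov [9]. We alternate them with a bending step which prevents local minima from appearing.

Throughout, $n=k+1$, and $B(x,r)$ and $B_o(x,r)$ are the closed and open balls. "Area" is $k$-dimensional Hausdorff measure.

## 2. Unimodal hypersurfaces

**Definition 2.1.** A hypersurface is *unimodal* if it satisfies (1), that is, if each of its normal lines meets it only once.

Let $D$ be unimodal and $z\in D$. The function $J_z$ is proper, and its only stationary point is a nondegenerate minimum. Its gradient flow shows that

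$$D\cap B_o(z,r)\text{ is contractible}\quad\forall z\in D,\ r>0. \tag{5}$$

Hence $D$ is connected, and it divides $\mathbb R^n$, as well as each of these balls, into exactly two components. Let $h$ be the signed distance to $D$, and $\nu$ the unit normal pointing into $\{h>0\}$. For almost every $y$, the gradient $\nabla h(y)$ is the normal at the point of $D$ nearest to $y$.

We denote by $\mathcal S$ the set of locally uniform limits of such functions $h$. It is closed, and stable under $h\mapsto-h$ and $h\mapsto h(x+r\,\cdot)/r$. For $h\in\mathcal S$ we write $T=\{h=0\}$, so that $|h|=d(\cdot,T)$.

**Definition 2.2.** Let $h\in\mathcal S$. A vector $w$ is *free* at $x\in T$ if
$$h(x+sw)\ge0\ge h(x-sw)\quad\forall s\ge0.$$

On a unimodal hypersurface, $\nu(x)$ is free at $x$. Freeness is preserved when $h$, $x$ and $w$ converge.

**Property 2.3.** *There is $c>0$, depending only on $n$, such that for every $h\in\mathcal S$:*

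(a) *each ball $B(x,r)$ with $x\in T$ contains a point where $h\ge cr$ and a point where $h\le-cr$,*

(b) *the sets $\{h>0\}$ and $\{h<0\}$ are connected.*

This is an instance of quantitative Alexander duality; compare J. Väisälä [19]. We give a direct proof in Section 4.4. By (a), $T$ has Lebesgue measure zero, and is the boundary of both $\{h>0\}$ and $\{h<0\}$.

## 3. Periodic hypersurfaces without parasitic minima

Let $k\ge3$ and $\eta>0$. From now on, "periodic" means $\mathbb Z^k$-periodic. We denote by $\mathcal E$ the set of smooth embeddings $\varphi:\mathbb R^k\to\mathbb R^n$ such that $\varphi(x)-(\eta x,0)$ is periodic. For $\varphi\in\mathcal E$, let $G_\varphi(v,v)=|\varphi'v|^2$ be the induced metric and $\nu$ the oriented unit normal. We put $\nu_1=\nu$ and $\nu_2=-\nu$.

**Definition 3.1.** A *chord* of $\varphi$ is a triple $(x,u,\kappa)$, with $x\in\mathbb R^k$ and $|u|=1$, such that either $\kappa>0$ and $\varphi(x)+u/\kappa\in\varphi(\mathbb R^k)$, or $\kappa=0$ and $u\in\mathbb R^k\times\{0\}$. To a chord we associate the quadratic form
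$$H(v)=\langle u,\varphi''(x)(v,v)\rangle-\kappa|\varphi'(x)v|^2.$$

When $\kappa>0$ and $z=\varphi(x)+u/\kappa$, the Hessian of $J_z\circ\varphi$ at $x$ is $-H/\kappa$.

**Definition 3.2.** The map $\varphi\in\mathcal E$ satisfies *condition* (S) if, for every chord with $u=\pm\nu(x)$, one has $H(v)>0$ for some $v$.

Let $i\in\{1,2\}$, let $A$ be a closed periodic set, and let $\alpha\in\{0,\pi/6\}$. The map satisfies *condition* $\mathrm S_i(A,\alpha)$ if $H(e_i)>0$ for every chord such that $x\in A$ and the angle between $u$ and $\nu_i(x)$ is at most $\alpha$.

**Property 3.3.** *If $\varphi\in\mathcal E$ satisfies* (S), *then $D=\varphi(\mathbb R^k)$ satisfies (2).*

**Property 3.4.** *Let $\varphi\in\mathcal E$ and $0\le\theta<1$. Let $\varphi_\lambda$ be smooth maps such that $\varphi_\lambda-\varphi$ is periodic and, uniformly as $\lambda\to\infty$,*
$$\varphi_\lambda\to\varphi,\qquad|(\varphi_\lambda'-\varphi')v|\le(\theta+o(1))\,|\varphi'v|.$$
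*Then $\varphi_\lambda\in\mathcal E$ for large $\lambda$, and its normal makes an angle at most $\arcsin\theta+o(1)$ with $\nu$.*

*Moreover, let $(x_\lambda,u_\lambda,\kappa_\lambda)$ be a sequence of chords of $\varphi_\lambda$, with $x_\lambda\in[0,1]^k$ and $\liminf|\langle u_\lambda,\nu(x_\lambda)\rangle|>\theta$. Then a subsequence converges to a chord of $\varphi$.*

Both properties are proved in Section 4.4.

## 4. Proof of Theorem 1.1

### 4.1. Unimodal hypersurfaces have Euclidean area growth

For $k<p<n$, let $\mathrm P(p)$ be the statement that, for some constant $C$,

$$\operatorname{vol}\big(\{|h|\le\sigma\}\cap B(x,r)\big)\le C\sigma^{n-p}r^p\qquad\forall h\in\mathcal S,\ x\in\mathbb R^n,\ r,\sigma>0. \tag{6}$$

It is enough to check (6) for the signed distances of unimodal hypersurfaces. Let $\mathrm P(k)$ be part 1 of the theorem.

By Property 2.3(a), there is an integer $M$ such that, among the $M^n$ equal subcubes of any cube, at least one misses $T$. Iterating this shows that $\mathrm P(p)$ holds for some $p<n$. We now improve the exponent.

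**Proposition 4.1.** *Suppose that $\mathrm P(p)$ holds with $k<p<n$. If $k\le q<n$ and $q>(p-1)n/k$, then $\mathrm P(q)$ holds.*

Since $n-(p-1)n/k=\frac nk(n-p)$, finitely many applications of the proposition give $\mathrm P(k)$. We fix $p$ and $q$ as in its statement, and begin with two lemmas.

**Lemma 4.2.** *Let $h\in\mathcal S$, let $E\subset T$ be compact, and let $\Gamma$ be a set of vectors which are free at every point of $E$. Suppose that either:*

- *$q>k$ and $\Gamma$ spans $\mathbb R^n$, or*
- *$q=k$ and every vector is a nonnegative combination of elements of $\Gamma$.*

*Then $E$ can be covered by $o(\sigma^{-q})$ balls of radius $\sigma$ as $\sigma\to0$.*

*Proof.* Choose a basis $w_1,\dots,w_n$ in $\Gamma$. Let $x^i$ be the corresponding coordinates, and $\pi_i$ the projection which deletes $x^i$.

We show first that, in the second case, $\pi_iE$ is a null set. We regard $x^i$ as a height. For a rational $b$, let $P_b=\pi_i(E\cap\{x^i\le b\})$. Suppose that the line over a point $\xi\in P_b$ meets $T$ at a point $y$ with $y^i>b$. By Property 2.3(a), every small ball around $y$ contains a ball of comparable radius on which $h<0$. The projection of this ball misses $P_b$, because $w_i$ is free on $E$. So $\xi$ is not a density point of $P_b$.

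The same argument applies downwards. Hence there is a subset $P$ of full measure in $\pi_iE$ over which each line meets $T$ exactly once, at a point of $E$. Let $F(\xi)$ be the height of this point. On the line over $\xi$, the function $h$ is positive above this point and negative below. If $v$ is a nonnegative multiple of an element of $\Gamma$, freeness then gives
$$F(\xi+\pi_iv)\le F(\xi)+v^i\qquad\text{whenever }\xi,\ \xi+\pi_iv\in P.$$

Write $-w_i=v_1+\dots+v_J$ with such vectors. Suppose that $P$ has positive measure. For small $\tau>0$, continuity of translations in $L^1$ gives a point $\xi\in P$ such that all the points $\xi+\tau\pi_i(v_1+\dots+v_j)$ lie in $P$. The last of them is $\xi$. Adding the inequalities gives $F(\xi)\le F(\xi)-\tau$, which is absurd. So $\pi_iE$ is null.

We now treat both cases together. Fix a large integer $m$, and consider the coordinate grid of mesh $\sigma=m^{-j}$. Let $N(\sigma)$ be the number of its cells which meet $E$, and $N_i(\sigma)$ the number of its columns parallel to $w_i$ which meet $E$. In both cases
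$$\sigma^qN_i(\sigma)\to0. \tag{7}$$

Call a cell which meets $E$ *$i$-long* if its $i$-th column contains another such cell at least $m$ steps away. A column contains at most $m$ cells which meet $E$ and are not $i$-long.

Let $x,x'\in E$ lie in the same $i$-th column, with $x'=x+aw_i+O(\sigma)$ and $a>0$. For $0\le s\le a$, freeness at $x$ and at $x'$ gives
$$0\le h(x+sw_i)\le h(x'-(a-s)w_i)+C\sigma\le C\sigma.$$
So each $i$-long cell is an end of a string of $m$ cells of its column on which $|h|\le C\sigma$. Here and below, $C$ does not depend on $m$ or $\sigma$.

Consider a cell of mesh $m\sigma$, and let $A$ be the set of its subcells of mesh $\sigma$ which are $i$-long for every $i$. Strings in distinct columns are disjoint, so (6) gives $m\,\#\pi_iA\le Cm^p$. The Loomis–Whitney inequality $(\#A)^{n-1}\le\prod_i\#\pi_iA$ yields
$$\#A\le Cm^{(p-1)n/k}\le\tfrac12m^q,$$
provided $m$ was chosen large enough. Therefore
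$$\sigma^qN(\sigma)\le\tfrac12(m\sigma)^qN(m\sigma)+m\sum_i\sigma^qN_i(\sigma).$$
With (7), this implies $\sigma^qN(\sigma)\to0$. □

Let now $G$ be a nonempty compact subset of the unit sphere. Let $K$ be the closed convex cone which it generates, and $K^*=\{w\mid\langle w,u\rangle\ge0\ \forall u\in K\}$. We fix a vector
$$e\in\operatorname{ri}K\cap\operatorname{ri}K^*,$$
where ri denotes the relative interior. The vector $e$ may be zero. It exists, since otherwise some $w\neq0$ would be nonnegative on $K$ and nonpositive on $K^*$; then $w\in K^*$ and $|w|^2\le0$.

If $h\in\mathcal S$ and $\nabla h\in K$ almost everywhere, then $h$ is nondecreasing in the direction $e$. So the distribution
$$\mu=\partial_e\mathbf 1_{\{h>0\}}$$
is a nonnegative measure.

**Lemma 4.3.** *There is $c_G>0$ with the following property. Let $h\in\mathcal S$ satisfy $\nabla h\in K$ a.e. Let $E\subset T$ be a closed set at each point of which all vectors of $G$ are free. If $\mu$ is concentrated on $E$, then one of the following holds:*

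(i) *$\mu=0$, and every vector is a nonnegative combination of vectors which are free at all points of $E$,*

(ii) *$E=T$, and $\mu(B(y,r/2))\ge2c_Gr^k$ for all $y\in T$ and $r>0$.*

*Proof.* Suppose first that $\mu=0$. By Property 2.3(a), $h$ is then invariant along $e$, so $\langle\nabla h,e\rangle=0$. Since $\nabla h\in K$ and $e\in\operatorname{ri}K^*$, this forces $\nabla h\perp K^*$. Thus $h$ is invariant along $L=\operatorname{span}K^*$, and the vectors of $L$ are free on $T$. A vector which is nonnegative on $G\cup L$ belongs to $K^*\cap L^\perp=\{0\}$. So $G\cup L$ generates $\mathbb R^n$ as a convex cone, and (i) holds.

Suppose now that $\mu\ne0$. We call the direction $e$ vertical. Since $T$ is null and $h$ is monotone on vertical lines, almost every vertical line meets $T$ at most once. Since $\mu$ is concentrated on $E$, for almost every line this point, if it exists, is in $E$.

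Let $U_\pm\subset e^\perp$ be the vertical projections of the sets $\{\pm h>0\}$. They are open, and connected by Property 2.3(b). We claim that there are no $u\in G$, $s>0$ and $y$ such that
$$h(y)>0>h(y+su)\quad\text{and}\quad y+su\text{ lies over }U_+.$$
Indeed, these conditions are open in $y$. So we may suppose that the vertical line through $y+su$ contains a point $z\in E$, which lies above $y+su$. Then $z-su$ lies above $y$, so $h(z-su)>0$. This contradicts the freeness of $u$ at $z$.

It follows that $\partial_w\mathbf 1_{\{h>0\}}\ge0$ over $U_+$ for $w\in G$. As $h$ is invariant along $G^\perp$, the same holds for all $w$ in the cone $K+G^\perp$, which contains $e$ in its interior. Hence, over any ball contained in $U_+$, either $h>0$ everywhere, or $T$ is a graph with a Lipschitz constant which depends only on $G$.

By connectedness, the same alternative holds throughout $U_+$. The first one would give $\mu=0$. So the second holds, and $U_+\subset U_-$. Symmetrically $U_-\subset U_+$, so no vertical line is contained in $\{h<0\}$.

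A vertical line which is not over $U_+=U_-$ would lie in $T$. The increasing limit of $h(\cdot+se)$ as $s\to\infty$ would then be finite, and would belong to $\mathcal S$. By Property 2.3(a) it would be negative somewhere, which would give a vertical line in $\{h<0\}$. Hence $U_+=e^\perp$, and $T$ is an entire Lipschitz graph. This gives the lower bound for $\mu$, and $T=\operatorname{supp}\mu\subset E$. □

*Proof of Proposition 4.1.* Let $D$ be unimodal. If $q=k$, let $\omega$ be the area measure on $D$. If $q>k$, let $\omega$ be $\sigma^{q-n}$ times Lebesgue measure on $\{|h|\le\sigma\}$. We have to show that
$$\omega(B(x,r))\le Cr^q, \tag{8}$$
with $C$ independent of $D$ and $\sigma$.

In any bounded region, (8) holds with a dimensional constant for $r\le\rho_0$, where $\rho_0>0$ depends on $D$, $\sigma$ and the region. No constant below will depend on $\rho_0$. We write
$$\mathcal N(x,r)=\nu(D\cap B(x,r)),$$
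and denote by $G^\epsilon$ the open $\epsilon$-neighborhood of a subset $G$ of the unit sphere.

**Step 1: a minimal set of normals.** Call a compact subset $G$ of the sphere *tame* if there are $\epsilon>0$ and $C$ such that (8) holds, for all $D$ and $\sigma$, whenever $\mathcal N(x,2r)\subset G^\epsilon$. We must prove that the whole sphere is tame.

The empty set is tame. If $G$ is tame with a given $\epsilon$, so is every compact subset of $G^{\epsilon/2}$. Hence the intersection of a chain of non-tame sets is not tame. If the sphere is not tame, Zorn's lemma thus gives a minimal non-tame set $G\ne\emptyset$. We shall reach a contradiction by showing that $G$ is tame.

Let $\gamma>0$. By minimality, the sets $G\setminus B_o(u,\gamma/2)$ are tame, where $u$ runs through a finite $\gamma/4$-net of $G$. So there are $\epsilon_\gamma\in(0,\gamma/4)$ and $C_\gamma$ such that (8) holds with $C=C_\gamma$ whenever
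$$\mathcal N(x,2r)\subset G^{\epsilon_\gamma}\quad\text{and}\quad G\not\subset\mathcal N(x,2r)^\gamma.$$

Define
$$\rho(y)=\max\big\{\rho_0,\ \inf\{r\mid G\subset\mathcal N(y,r)^\gamma\}\big\}.$$
This function is 1-Lipschitz or identically infinite, and $|h|\le\rho$. For a closed dyadic cube $Q$, let $x_Q$ be its center and $r_Q$ its diameter. We call $Q$ *active* if $\rho(x_Q)\le2r_Q$. After increasing $C_\gamma$ we have, in the region considered,
$$\omega(Q)\le C_\gamma r_Q^q\quad\text{if }Q\text{ is not active and }\mathcal N(x_Q,2r_Q)\subset G^{\epsilon_\gamma}. \tag{9}$$

**Step 2: three kinds of active cubes.** Let $e$ and $c_G$ be associated to $G$ as in Lemma 4.3. Fix a smooth function $0\le\chi\le1$, equal to 1 on $B(0,1)$ and supported in $B(0,2)$. We call $Q$ *heavy* if $q=k$ and
$$\int\chi\Big(\frac{y-x_Q}{r_Q}\Big)\langle\nu,e\rangle\,d\omega(y)>c_G\,r_Q^k.$$

We claim that there is $\gamma\in(0,1/2)$, independent of $D$ and $\rho_0$, with the following property. Every active cube $Q$ with $\mathcal N(x_Q,r_Q/\gamma)\subset G^\gamma$ can be divided into dyadic cubes of diameters in $[\gamma r_Q,r_Q/2]$, called its *children*, so that one of these alternatives holds:

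- **(A)** $Q$ is not heavy, and its active children $Q'$ satisfy $\sum r_{Q'}^q\le\frac12r_Q^q$.
- **(B)** $q=k$, and every child which meets $D$ is active and heavy.
- **(C)** $q=k$, and $\int_{W_Q}\langle\nu,e\rangle^+d\omega\ge\gamma r_Q^k$, where $W_Q=B(x_Q,r_Q/\gamma)\cap\{\rho\ge\gamma r_Q\}$.

If not, there are counterexamples $D_j$ with $\gamma_j\to0$. After rescaling, the cube $Q$ is the same for all $j$. Since $Q$ is active, we may suppose that $h_j\to h\in\mathcal S$ and $\rho_j\to\rho$ locally uniformly.

On each bounded set, $\nabla h_j\in G^{\gamma_j}$ a.e. for large $j$. Hence $\nabla h\in K$ a.e. Put $E=\{\rho=0\}$. If $x\in E$ and $u\in G$, there are points $x_j\in D_j$ with $x_j\to x$ and $\nu_j(x_j)\to u$. So $E\subset T$, and all vectors of $G$ are free on $E$. When $q=k$, we also have, because $T$ is null,
$$\langle\nu_j,e\rangle\,\omega_j=\partial_e\mathbf 1_{\{h_j>0\}}\longrightarrow\mu\quad\text{as distributions}. \tag{10}$$

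By Lemma 4.3, only three cases can occur.

*First case: $q>k$, or $q=k$ and (i) holds.* Lemma 4.2 applies to $E\cap Q$; when $q>k$ we use $\Gamma=G\cup G^\perp$. So, in some generation, the subcubes of $Q$ which meet $E$ satisfy $\sum r_{Q'}^q\le\frac12r_Q^q$. On the other subcubes $\rho$ has a positive minimum, and we divide them further until $\rho(x_{Q'})>2r_{Q'}$. When $q=k$, (10) and $\mu=0$ show that $Q$ is not heavy for large $j$. Thus (A) holds for large $j$.

*Second case: $q=k$ and (ii) holds.* Divide $Q$ into $2^n$ children. A child $Q'$ which meets infinitely many $D_j$ contains a point $y\in T=E$. Then $\rho(x_{Q'})\le r_{Q'}/2$ and $B(y,r_{Q'}/2)\subset B(x_{Q'},r_{Q'})$. By (10) and (ii), $Q'$ is active and heavy for large $j$. Thus (B) holds for large $j$.

*Third case: $q=k$ and $\mu$ is not concentrated on $E$.* Choose a test function $0\le\psi\le1$, compactly supported in $\{\rho>0\}$, with $\int\psi\,d\mu>0$. By (10), (C) holds for large $j$.

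Each case contradicts the choice of $D_j$, and the claim is proved. We fix this $\gamma$, and put $\Lambda=4/\gamma$.

**Step 3: summation.** Let $\epsilon\le\epsilon_\gamma$. Let $Q_0$ be a dyadic cube, of center $x_0$ and diameter $r_0$, such that $\mathcal N(x_0,\Lambda r_0)\subset G^\epsilon$. The constants below do not depend on $\epsilon$.

Starting from $Q_0$, we divide each active cube as in Step 2, and assign to it one of the kinds (A), (B), (C). For a cube of kind (B), we discard the children which miss $D$. The process ends because $\rho\ge\rho_0$. Let $\Sigma_A$ and $\Sigma_C$ be the sums of $r_Q^q$ over the cubes of kind (A) and (C).

A cube of kind (A) is not heavy. So it is either $Q_0$ or a child of a cube of kind (A) or (C), and
$$\Sigma_A\le r_0^q+\tfrac12\Sigma_A+\gamma^{-n}\Sigma_C.$$
The terminal cubes are inactive, so they too are either $Q_0$ or children of cubes of kind (A) or (C). They carry the restriction of $\omega$ to $Q_0$. By (9),
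$$\omega(Q_0)\le C(r_0^q+\Sigma_C).$$

If $q>k$, then $\Sigma_C=0$. Let $q=k$. For an active cube $Q$ and $y\in W_Q$, one has
$$\gamma r_Q\le\rho(y)\le(2+1/\gamma)r_Q,\qquad|y-x_Q|\le r_Q/\gamma.$$
So the sets $W_Q$ have bounded overlap. They lie in $B(x_0,\Lambda r_0/2)$. Put $\chi_0(y)=\chi(2(y-x_0)/\Lambda r_0)$. On $D\cap\operatorname{supp}\chi_0$ we have $\langle\nu,e\rangle\ge-\epsilon|e|$, because $e\in K^*$. Hence
$$\Sigma_C\le C\int\chi_0\langle\nu,e\rangle^+d\omega\le C\int\chi_0\langle\nu,e\rangle\,d\omega+C\epsilon\,\omega(B(x_0,\Lambda r_0)).$$
The last integral equals $-\int_{\{h>0\}}\partial_e\chi_0$, which is at most $Cr_0^k$. In all cases we obtain
$$\omega(Q_0)\le Cr_0^q+C\epsilon\,\omega(B(x_0,\Lambda r_0)). \tag{11}$$

Suppose finally that $\mathcal N(x,2r)\subset G^\epsilon$, and choose $\rho_0$ for the region $B(x,2r)$. Let $\Theta$ be the supremum of $\omega(Q)/r_Q^q$ over the dyadic cubes with $B(x_Q,3\Lambda r_Q)\subset B(x,2r)$. It is finite, by the estimate for radii at most $\rho_0$.

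For such a cube, $B(x_Q,\Lambda r_Q)$ is covered by a bounded number of cubes of diameter $r_Q/2$ from the same family. So (11) gives $\Theta\le C+C'\epsilon\Theta$. If $\epsilon$ is small enough, then $\Theta\le2C$. Covering $B(x,r)$ by a bounded number of cubes of the family gives (8). Thus $G$ is tame, which is the desired contradiction. □

This proves part 1 of the theorem.

### 4.2. Unimodal hypersurfaces are stable for the arc-length distance

We use the following theorem of S. Semmes [17, Appendix B].

*Let $X$ be a complete metric space which is a connected orientable topological manifold of dimension $k\ge2$. Suppose that, for some $L$, every open ball of radius $r\le\operatorname{diam}X$ has $k$-dimensional Hausdorff measure between $r^k/L$ and $Lr^k$, and is contractible in the concentric ball of radius $Lr$. Then any two points are joined by a curve of length at most $C(k,L)$ times their distance.*

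We apply it to a unimodal hypersurface $D$ with the Euclidean distance. Contractibility is (5), and the upper bound on the area is part 1.

For the lower bound, let $x\in D$. By Property 2.3(a), $B_o(x,r)$ contains two balls of radius $cr/3$ on opposite sides of $D$. The parallel segments which join their corresponding points all cross $D\cap B_o(x,r)$. So this set projects onto a set containing a $k$-ball of radius $cr/3$, which gives the lower bound. This proves part 2.

### 4.3. Every periodic metric is almost realized without parasitic minima

We write $t=x_k$, and call *leaves* the hyperplanes on which $t$ is constant. Since $k\ge3$, the vectors $e_1$ and $e_2$ are tangent to the leaves.

For $\varphi\in\mathcal E$, let $X$ be the vector field which is $G_\varphi$-orthogonal to the leaves and satisfies $dt(X)=1$. Put $\beta=|\varphi'X|$. For a smooth periodic function $m\ge1$, define
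$$G(\varphi,m)=G_\varphi+(m^2-1)\beta^2dt^2.$$
This is the metric obtained from $G_\varphi$ by stretching $X$ by the factor $m$.

We say that the pair $(\varphi,m)$ has *type* $(\alpha_1,\alpha_2)$ if $\varphi$ satisfies (S), and $\mathrm S_i(\operatorname{supp}(m-1),\alpha_i)$ for $i=1,2$. We shall first represent $g$ approximately by such a pair, and then reduce $m$ to 1.

Closeness of metrics is meant in the relative sense of part 3. The frequencies $\lambda$ run through integers for which the maps concerned are periodic. We shall use the fact that a nonnegative continuous periodic function can be uniformly approximated from below by nonnegative smooth periodic ones.

**Lemma 4.4.** *For any prescribed accuracy and all small enough $\eta$, there is a pair of type $(\pi/6,\pi/6)$ such that $G(\varphi,m)$ is close to $g$.*

*Proof.* Let $L=\ker dt$, and let $Y$ be the field which is $g$-orthogonal to $L$ with $dt(Y)=1$. It suffices to find a diffeomorphism $\Phi$ of $\mathbb R^k$, with $\Phi-\eta\,\mathrm{id}$ periodic, such that $\Phi'Y$ is small and $G_\Phi$ is close to $g$ on $L$. Indeed, all chords of $\varphi=(\Phi,0)$ are orthogonal to $\nu$, so the conditions of Definition 3.2 are void. Moreover $G_\varphi+g(Y,Y)dt^2$ is close to $g$, and has the form $G(\varphi,m)$.

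We describe one modification of such a diffeomorphism $\Phi$ with positive Jacobian. Let $a$ be a smooth periodic function, and $\ell$ a rational linear form which does not vanish identically on $L$. Let $\xi(x)\in L$ minimize $|\Phi'\xi|$ under the constraint $\ell(\xi)=1$.

The vector $\zeta=\Phi'\xi$ lies in the plane $\Pi(x)$ orthogonal to $\Phi'(L\cap\ker\ell)$. We use in $\Pi$ the smooth periodic orthonormal coordinates whose first axis is $\Pi\cap\Phi'(\ker\ell)$, oriented by $dt\circ\Phi'^{-1}$, and in which $\zeta_2>0$. Put $R=(|\zeta|^2+a^2)^{1/2}$. We need smooth loops $w(x,s)\in\Pi(x)$, periodic in $x$ and $s$, such that
$$\int_0^1w\,ds=\zeta,\qquad w_2>0,\qquad|w|\text{ is arbitrarily close to }R,\qquad w=\zeta\text{ where }a=0.$$

To construct them, let $U=R\tanh(M\sin2\pi s+c(x))$, where $c(x)$ is determined by $\int_0^1U\,ds=\zeta_1$. We take the constant $M$ so large that $\int_0^1(R^2-U^2)^{1/2}ds<\zeta_2$ everywhere. Put $U_b=\zeta_1+b(U-\zeta_1)$ for $0\le b\le1$.

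The mean of $(R^2-U_b^2)^{1/2}$ is strictly concave in $b$. At $b=0$ it has value $(\zeta_2^2+a^2)^{1/2}$ and derivative zero. So it equals $\zeta_2$ for a unique $b_*(x)$, which is continuous and vanishes where $a=0$. Approximate $b_*$ from below by a smooth $b\geq0$. Then take $w=(U_b,\ f\cdot(R^2-U_b^2)^{1/2})$, where the factor $f(x)$, which is close to 1, restores the mean $\zeta_2$.

Now set
$$\Phi_\lambda(x)=\Phi(x)+\frac1\lambda\int_0^{\lambda\ell(x)}\big(w(x,s)-\zeta(x)\big)\,ds.$$
Up to $O(1/\lambda)$, the derivative $\Phi_\lambda'$ agrees with $\Phi'$ on $\ker\ell$ and sends $\xi$ to $w$. Since $w_2>0$, its determinant is positive for large $\lambda$. Being proper, $\Phi_\lambda$ is then a diffeomorphism. Up to an arbitrarily small error, the metric on $L$ has increased by $a^2\ell^2$, and $\Phi'Y$ has changed by $(w-\zeta)\ell(Y)$.

As in Nash [15], write $g|_L=\sum_{j=1}^Jb_j^2\ell_j^2$, with smooth periodic $b_j$ and nonzero rational linear forms $\ell_j$ in $x_1,\dots,x_{k-1}$. Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)^2=1$, and a large integer $N$. Starting from $\Phi=\eta\,\mathrm{id}$ with $\eta\le1$, we apply the modification successively to the finitely many nonzero terms
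$$a=b_j\,\chi(N\ell_j(Y)-l),\qquad\ell=\ell_j-\frac lN\,dt.$$

The final metric on $L$ is arbitrarily close to $g+\eta^2|\cdot|^2$. At each point, at most $2J$ of the functions $a$ are nonzero, and for these $|\ell(Y)|\le1/N$. The intermediate metrics on $L$ are bounded, so $|w-\zeta|$ is bounded independently of $N$ and $\eta$. Hence $|\Phi'Y|\le C(\eta+1/N)$, which proves the lemma. □

Put
$$j(a)=\int_0^1\cos(a\sin2\pi s)\,ds,\qquad m_0=1/j(1/4)>1.$$

**Lemma 4.5.** *Let $(\varphi,m)$ have type $(\pi/6,\pi/6)$. There is a pair $(\tilde\varphi,\tilde m)$ of type $(0,0)$ such that $\tilde m\le\max(1,m/m_0)$ and $G(\tilde\varphi,\tilde m)$ is arbitrarily close to $G(\varphi,m)$.*

*Proof.* Let $A=\operatorname{supp}(m-1)$ and $m_*=\max(1,m/m_0)$. Define $a_*\in[0,1/4]$ by $j(a_*)=m_*/m$. Approximate $m_*$ and $a_*$ from below by smooth periodic functions $\tilde m\ge1$ and $a\ge0$. Both $\tilde m-1$ and $a$ are supported in $A$.

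With $\tau=\varphi'X/\beta$, we use the Kuiper corrugation
$$\varphi_\lambda=\varphi+\frac\beta\lambda\int_0^{\lambda t}\left(\frac{\cos(a\sin2\pi s)\,\tau+\sin(a\sin2\pi s)\,\nu}{j(a)}-\tau\right)ds.$$
The integrand has mean zero and norm at most $1/2$. Since $\beta|dt(v)|\le|\varphi'v|$, Property 3.4 applies with $\theta=1/2$.

The vectors $\tau$ and $\nu$ are orthogonal to the images of the leaves, so $G_{\varphi_\lambda}\to G(\varphi,1/j(a))$. Hence $G(\varphi_\lambda,\tilde m)\to G(\varphi,\tilde m/j(a))$, which is close to $G(\varphi,m)$. For $i=1,2$, the phase $\lambda t$ does not depend on $x_i$. So $\partial_i\varphi_\lambda\to\partial_i\varphi$ and $\partial_i^2\varphi_\lambda\to\partial_i^2\varphi$ uniformly.

Suppose that $\mathrm S_i(A,0)$ fails for $\varphi_\lambda$ along a sequence $\lambda\to\infty$. By periodicity and Property 3.4, a subsequence of the offending chords converges to a chord $(x,u,\kappa)$ of $\varphi$. It satisfies $x\in A$ and $H(e_i)\le0$, and the angle between $u$ and $\nu_i(x)$ is at most $\pi/6$. This contradicts $\mathrm S_i(A,\pi/6)$.

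So $\mathrm S_1(A,0)$ and $\mathrm S_2(A,0)$ hold for large $\lambda$, and they give (S) at the points of $A$. Outside $A$ we have $\varphi_\lambda=\varphi$. A sequence of chords violating (S) there would have as a limit a chord violating (S) for $\varphi$. We take $\tilde\varphi=\varphi_\lambda$ with $\lambda$ large. □

The corrugation has used up the angular margin $\pi/6$, and the next lemma restores it. It is well known that a $C^1$-small perturbation can impose second derivatives outside a thin set; see [9] and C. Bär and B. Hanke [1]. Our thin set consists of slabs which are almost parallel to the leaves. Their small tilt is enough to curve the leaves. It also allows a change of parameters after which the slabs need no further stretching.

**Lemma 4.6.** *Let $(\varphi,m)$ have type $(\alpha_1,\alpha_2)$, and let $i\in\{1,2\}$. There are a pair $(\tilde\varphi,\tilde m)$, whose type is obtained by replacing $\alpha_i$ with $\pi/6$, and a diffeomorphism $\Psi$ with $\Psi-\mathrm{id}$ periodic, such that*
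$$\tilde m-1\le\sqrt{m_0}\,(m-1)$$
*and $G(\tilde\varphi,\tilde m)$ is arbitrarily close to $\Psi^*G(\varphi,m)$.*

*Proof.* Let $i'=3-i$ and $A=\operatorname{supp}(m-1)$. Choose a smooth 1-periodic function $b$ of mean 1, with $0\le b\le\sqrt{m_0}$, which vanishes on an open interval. Choose a smooth 1-periodic $\psi$ with $\psi''\ge1$ on $\operatorname{supp}b$.

By Property 3.4 with $\varphi_\lambda=\varphi$, the chords of $\varphi$ with $u=\pm\nu(x)$ form a compact set modulo periods. So there is a closed periodic neighborhood $A^+$ of $A$ such that, for all small $\sigma>0$ and all chords with $x\in A^+$,
$$u=\nu_i(x)\Rightarrow H(e_i-\sigma e_k)>0,\qquad u=\nu_{i'}(x)\Rightarrow H(e_{i'})>0. \tag{12}$$

Let $\chi$ be smooth and periodic, equal to 1 near $A$, and supported in $A^+$. For a small rational $\sigma>0$, put $s=t+\sigma x_i$ and
$$\varphi_\lambda=\varphi+\lambda^{-3/2}\chi\,\psi(\lambda s)\,\nu_i,\qquad m_\lambda=1+(m-1)\,b(\lambda s).$$
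Then $\varphi_\lambda\to\varphi$ in $C^1$, so Property 3.4 applies with $\theta=0$.

The vectors $e_i-\sigma e_k$ and $e_{i'}$ lie in $\ker ds$. So the second derivatives of $\varphi_\lambda$ in these two directions converge uniformly to those of $\varphi$. The limit argument of Lemma 4.5 now shows that $\varphi_\lambda$ satisfies $\mathrm S_{i'}(A,\alpha_{i'})$ for large $\lambda$. It also gives (S): we use (12) on $A^+$, and $\varphi_\lambda=\varphi$ elsewhere.

Consider next the chords of $\varphi_\lambda$ such that $x\in\operatorname{supp}(m_\lambda-1)$ and $u$ is within an angle $\pi/6$ of the normal $\nu_i$ of $\varphi_\lambda$. For large $\lambda$ they satisfy $\langle u,\nu_i\rangle\ge1/2$, and their $\kappa$ are uniformly bounded by Property 3.4. At such points $\chi=1$ and $\psi''(\lambda s)\ge1$, so
$$H(e_i)\ge\tfrac12\sigma^2\lambda^{1/2}-O(1)>0.$$
Thus $(\varphi_\lambda,m_\lambda)$ has the required type for large $\lambda$.

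Finally, let $B$ be a periodic primitive of $b-1$, and put
$$\Psi(x)=x+\frac{m-1}{\lambda m}\,B(\lambda s)\,X.$$
Then
$$\Psi'=I+\Big(\frac{m_\lambda}m-1\Big)X\otimes dt+O(\sigma)+O(1/\lambda),$$
where the constants depend only on $\varphi$, $m$ and $b$. The main term fixes the vectors tangent to the leaves, and multiplies $X$ by $m_\lambda/m\ge1/\max m$. So $\Psi$ is a proper local diffeomorphism, hence a diffeomorphism, and
$$\Psi^*G(\varphi,m)=G(\varphi_\lambda,m_\lambda)+O(\sigma)+O(\lambda^{-1/2}).$$
These metrics are bounded below by $G_\varphi/2$. It remains to choose $\sigma$ small, and then $\lambda$ large. □

We can now prove part 3. Start from the pair given by Lemma 4.4. Apply Lemma 4.5, then Lemma 4.6 with $i=1$, then Lemma 4.6 with $i=2$. The resulting pair has again type $(\pi/6,\pi/6)$. The number $M=\max(m-1)$ has been replaced by a number at most
$$m_0\max\Big(0,\frac{1+M}{m_0}-1\Big)=\max\big(0,\,M-(m_0-1)\big).$$

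So we reach $m\equiv1$ after a number of cycles which is known in advance, and the accumulated error can be made arbitrarily small. We obtain $\tilde\varphi\in\mathcal E$ satisfying (S), and a diffeomorphism $\Psi$ with $\Psi-\mathrm{id}$ periodic, such that $G_{\tilde\varphi}$ is close to $\Psi^*g$. By Property 3.3, the map $\varphi=\tilde\varphi\circ\Psi^{-1}$ has all the properties required in part 3.

### 4.4. Proofs of Properties 2.3, 3.3 and 3.4

*Proof of Property 2.3.* Let first $h$ be the signed distance of a unimodal hypersurface $D$. Triangulate $\{h>0\}$ so that the diameter of each simplex is at most its distance to $D$. Send each vertex to a nearest point of $D$, and extend over the successive skeleta by means of (5). With the identity on $D$, this gives a continuous map $R:\{h\ge0\}\to D$ such that $|R(y)-y|\le C_nh(y)$.

Let $\sigma>0$. We define a map $R_\sigma$ of $\mathbb R^n$ as the identity where $h\le0$ or $h\ge2\sigma$, as $R$ where $0\le h\le\sigma$, and by linear interpolation between $R(y)$ and $y$ in the remaining zone. It is continuous, moves points by at most $2C_n\sigma$, and maps $\{h\le\sigma\}$ into $\{h\le0\}$.

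By Brouwer's theorem, $R_\sigma$ is onto. So every point of $\{h>0\}$ is within $2C_n\sigma$ of $\{h>\sigma\}$. This proves (a) for $D$, and (a) passes to the limit.

Let now $z\in D$ and $r>2C_n\sigma$. Let $y,y'\in B_o(z,r)$ be two points where $h>(2+2C_n)\sigma$. Each of them is its own only preimage under $R_\sigma$. Let $V$ be the component of $y$ in $\{h>\sigma\}\cap B_o(z,2r)$. The set $R_\sigma(\partial V)$ misses the connected set $\{h>0\}\cap B_o(z,r)$. Hence
$$\deg(R_\sigma,V,y')=\deg(R_\sigma,V,y)=1,$$
and $y'\in V$.

For a general $h\in\mathcal S$, take two points where $h>0$, and apply this result to the approximating hypersurfaces with fixed $r$ and small fixed $\sigma$. The connecting paths stay in a bounded set, so they eventually lie in $\{h>0\}$. This proves (b). The statements for $\{h<0\}$ follow by changing the sign of $h$. □

*Proof of Property 3.3.* By Taylor's formula, periodicity and the fact that $\varphi$ is a proper embedding, there is $C$ such that
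$$|\langle\nu(x),\varphi(x')-\varphi(x)\rangle|\le C|\varphi(x')-\varphi(x)|^2\quad\forall x,x'.$$
So a stationary point of $J_z$ at distance less than $1/(2C)$ from $z$ is the unique global minimum.

Suppose that (2) fails. Then there are data $z_j$ with $d(z_j,D)\to0$, and stationary points $\varphi(x_j)$ of $J_{z_j}$ with nonnegative Hessian and $|z_j-\varphi(x_j)|\ge1/(2C)$. Write $z_j=\varphi(x_j)+u_j/\kappa_j$, with $u_j=\pm\nu(x_j)$ and $0<\kappa_j\le2C$. Modulo periods, a subsequence of $(x_j,u_j,\kappa_j)$ converges.

The limit is a chord. If $\kappa>0$, this is because $D$ is closed. If $\kappa=0$, it is because the last coordinate is bounded on $D$. For this chord $u=\pm\nu(x)$ and $H\le0$, which contradicts (S). □

*Proof of Property 3.4.* For large $\lambda$, the map $\varphi_\lambda$ is an immersion. Its normal $\nu^\lambda$ satisfies
$$|\langle\nu^\lambda,\varphi'v\rangle|\le(\theta+o(1))|\varphi'v|.$$
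The same holds along the segment from $\varphi'$ to $\varphi_\lambda'$. This gives the bound on the angle between the oriented normals.

Let $x_\lambda\to x$, and let $x'_\lambda\ne x_\lambda$ satisfy $\varphi_\lambda(x'_\lambda)-\varphi_\lambda(x_\lambda)\to0$. Since $\varphi$ is a proper embedding, $x'_\lambda\to x$. Integrating along the segment $[x_\lambda,x'_\lambda]$ and passing to a subsequence, we get
$$\frac{\varphi_\lambda(x'_\lambda)-\varphi_\lambda(x_\lambda)}{|x'_\lambda-x_\lambda|}\to w,\qquad|w-\varphi'(x)v|\le\theta|\varphi'(x)v|$$
for some unit vector $v$. In particular $w\ne0$. With periodicity, this shows that $\varphi_\lambda$ is injective for large $\lambda$, so $\varphi_\lambda\in\mathcal E$.

The same estimate gives $|\langle w,\nu(x)\rangle|\le\theta|w|$. So the numbers $\kappa_\lambda$ in the statement are bounded, and a subsequence of the chords converges. Its limit is a chord of $\varphi$, as in the previous proof. □

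The proof of Theorem 1.1 is now complete.
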